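# Optimal Distribution-Free Lower Bounds on Adversarial Cross-Entropy: $n$ Samples Are Worth $n^{3/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

The conflict graph of a dataset determines the least cross-entropy loss that any classifier can incur on that dataset under a test-time attack. In high dimension, this sample-level bound can lie far below the optimal loss on the underlying distribution. We determine how much of the gap can be closed without assumptions on the data. We first find the sample-level bound in closed form for high-dimensional Gaussians and an $\ell_2$ adversary. We then construct a lower confidence bound that is valid for every distribution and that, from $n$ Gaussian samples, attains what the conflict graph attains from $n^{3/2}$. Finally, we prove that no valid bound does better on isotropic Gaussians of dimension at least $\sqrt n$. The results also hold for the $0$–$1$ loss.

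## 1 Introduction

Bhagoji, Cullina, Sehwag and Mittal (2021) showed that the optimal robust cross-entropy loss of a two-class dataset is the value of a convex program on its *conflict graph*. This graph joins oppositely labeled points that an adversary can make identical. The authors also solved the problem for a pair of Gaussian distributions. Comparing the two results experimentally, they found that the sample-level bound falls short of the population loss, by an amount that grows with the dimension.

The sample-level bound needs no model of the data, and any replacement should keep this property. We therefore ask:

*What is the largest lower bound on the population loss that $n$ samples can justify without distributional assumptions?*

It is natural to measure the answer by the number $N$ of samples that the conflict graph would need to give the same bound. The conflict graph itself has $N=n$. A theorem of Müller, Luo and Barber (2025) on general model classes rules out $N\gg n^2$. We show that the answer for high-dimensional Gaussians is $N=n^{3/2}$.

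The exponent comes from *wedges*, which are pairs of edges with a common vertex. If conflicts have probability $1/N$, a sample contains about $n^2/N$ edges and $n^3/N^2$ wedges. Edges alone do not force a large loss, since they might all meet a small set of points that a classifier can give up. Such concentration would produce extra wedges, so it can be ruled out when $N\ll n^{3/2}$. The harder direction is to show that for $N\gg n^{3/2}$ nothing else in the data can rule it out, including the coordinates of the points.

### 1.1 Summary of Contributions

**A closed form for the sample-level bound.** Theorem 1 gives the limit of the conflict graph bound, at every budget, for Gaussians with arbitrary mean and any covariance of large effective rank.

**A stronger distribution-free bound.** Theorem 2 gives a valid bound that reaches $N=n^{3/2}$ on all of these Gaussians without knowing their parameters. A version tuned to an arbitrary reference distribution reaches $N=n^{3/2}/\log n$ on that distribution.

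**A matching impossibility result.** Theorem 3 constructs distributions whose size-$n$ samples cannot be told from isotropic Gaussian samples, and whose optimal loss is at most that of a Gaussian sample of size $n^{3/2}$. The bound of Theorem 2 is therefore optimal there up to an additive $o(1)$.

## 2 Sample-Level Bounds on Cross-Entropy Loss

### 2.1 Problem formulation

A distribution is a pair $P=(P_+,P_-)$ of probability measures on $\mathbb R^d$, one for each of two equally likely classes. A sample of size $n$ consists of independent points $X_1,\dots,X_n\sim P_+$ and $X_1',\dots,X_n'\sim P_-$. Its empirical distribution is $\hat P_n$.

Limits are taken as $n\to\infty$, and $d$, $P$ and the budget $\epsilon$ may depend on $n$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function. The letters $C,c_0$ denote positive absolute constants.

**Test-time adversary.** The adversary moves each point by at most $\epsilon$ in Euclidean norm. A pair $(x,x')$ from classes $+$ and $-$ is an *edge* if $\|x-x'\|\le2\epsilon$.

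**Optimal loss.** Let
$$L(P)=\inf_{q_+,q_-}\Big\{-\tfrac12\int\log q_+\,dP_+-\tfrac12\int\log q_-\,dP_-\Big\},$$
where the functions $q_\pm:\mathbb R^d\to[0,1]$ are universally measurable and satisfy $q_+(x)+q_-(x')\le1$ on edges. The worst-case correct-class probabilities of any Borel classifier are feasible, so its robust loss is at least $L(P)$. For finitely supported $P$, this is the program of Bhagoji et al. (2021, Theorem 1), and some classifier attains it.

**Problem statement.** A sequence of statistics $T_n$ of the sample is a *certificate* if
$$\sup_P\Pr{}_P[T_n>L(P)]\to0 .$$
We ask how large a certificate can be.

### 2.2 The loss as an integral of vertex covers

A *cover* is a pair of sets $(A,B)$ such that every edge $(x,x')$ has $x\in A$ or $x'\in B$. For $t\in[0,1]$, define
$$V_P(t)=\inf_{(A,B)}\{(1-t)P_+(A)+tP_-(B)\},\qquad \Lambda(V)=\frac12\int_0^1\frac{V(t)}{t(1-t)}\,dt .$$
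The function $V_P$ is concave and $1$-Lipschitz, and $0\le V_P(t)\le\min(t,1-t)$. The number $V_P(1/2)$ plays the role of $L(P)$ for the $0$–$1$ loss. The next lemma is a standard layer-cake representation (compare Schervish, 1989; Li and Telgarsky, 2023).

**Lemma 1.** *We have $L(P)\ge\Lambda(V_P)$, with equality if $P$ is finitely supported.*

*Proof.* For feasible $q_\pm$, the sets $\{q_+\le t\}$ and $\{q_-<1-t\}$ form a cover. Applying $\Lambda$ to its cost gives the loss of $q_\pm$. This proves the inequality.

For finite support, choose optimal covers $(A_t,B_t)$ within the support, and let $s<t$. Both $(A_s\cap A_t,B_s\cup B_t)$ and $(A_s\cup A_t,B_s\cap B_t)$ are covers. Comparing them with the optima at $s$ and $t$ gives
$$\tfrac t{1-t}P_-(B_t\setminus B_s)\le P_+(A_s\setminus A_t)\le\tfrac s{1-s}P_-(B_t\setminus B_s).$$
Both set differences are therefore empty. Put $q_+(x)=\inf\{t:x\in A_t\}$ and $q_-(x')=1-\sup\{t:x'\in B_t\}$ on the supports, with $\inf\emptyset=1$ and $\sup\emptyset=0$, and put $q_\pm=0$ elsewhere. This pair is feasible and has loss $\Lambda(V_P)$. ∎

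To bound $V_P$ from below, we use approximate fractional matchings.

**Definition 1.** A *template* of height $H$ at $t$ is a triple of functions $(w,a,b)$, where $w(x,x')\in[0,H]$ vanishes off edges, $a(x)\in[0,1-t]$, and $b(x')\in[0,t]$. Its degrees under $P$ are
$$a_P(x)=\int w(x,x')\,dP_-(x'),\qquad b_P(x')=\int w(x,x')\,dP_+(x).$$
Its *value* is $\int a\,dP_+$, and its *misfit* is $\|a_P-a\|_{L^2(P_+)}+\|b_P-b\|_{L^2(P_-)}$.

On a sample, write
$$w_{uv}=w(X_u,X'_v),\quad \hat a_u=\frac1n\sum_vw_{uv},\quad \hat b_v=\frac1n\sum_uw_{uv},\quad \hat W=\frac1{n^2}\sum_{u,v}w_{uv}.$$
Every cover of the sample satisfies
$$\hat W\le\frac1n\sum_{X_u\in A}\hat a_u+\frac1n\sum_{X'_v\in B}\hat b_v.\tag{1}$$
Also, $\mathbb E\hat W=\int a_P\,dP_+$ and $\operatorname{Var}\hat W\le(\|a_P\|^2+\|b_P\|^2)/n+H\,\mathbb E\hat W/n^2$. Hence
$$\mathbb E|\hat W-\text{value}|\to0\quad\text{if the misfit tends to }0\text{ and }H\le n^{3/2}.\tag{2}$$

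### 2.3 Gaussian Case

Let $P_\pm=\mathcal N(\pm\mu,\Sigma)$, and put
$$\nu^2=\operatorname{tr}\Sigma^2,\qquad r=\nu^2/\|\Sigma\|_{\rm op}^2,\qquad\sigma^2=2\nu^2+16\mu^\top\Sigma\mu .$$
We assume that the effective rank $r$ satisfies
$$r/\log^3n\to\infty.\tag{G}$$
For $N\ge2$, define
$$m_N=\frac{4\|\mu\|^2+2\operatorname{tr}\Sigma-2\nu\sqrt{2\log N}-4\epsilon^2}{2\sigma}.$$
With $m_+=\max(m,0)$ and $g\sim\mathcal N(0,1)$, let
$$G_m(t)=\int\min\{(1-t)\phi(s-m_+),\,t\phi(s+m_+)\}\,ds,$$
$$\Psi(m)=\Lambda(G_m)=\mathbb E\log\big(1+e^{-2m_+(m_++g)}\big).$$
The function $\Psi$ equals $\log2$ for $m\le0$ and then decreases to $0$. It is the function that gives the population loss. For $\Sigma=I$, Theorem 2 of Bhagoji et al. (2021) says that $L(P)=\Psi(\|\mu\|-\epsilon)$.

Write $x=\mu+\xi$ and $x'=-\mu+\xi'$, and set
$$S=\frac{\|\xi\|^2-\operatorname{tr}\Sigma+4\langle\mu,\xi\rangle}\sigma,\qquad S'=\frac{\|\xi'\|^2-\operatorname{tr}\Sigma-4\langle\mu,\xi'\rangle}\sigma,\qquad Z=\frac{\langle\xi,\xi'\rangle}\nu .$$
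Expanding $\|x-x'\|^2$ shows that $(x,x')$ is an edge if and only if
$$S+S'+2m_N\le\frac{2\nu}\sigma\big(Z-\sqrt{2\log N}\big).\tag{3}$$
Note that $2\nu/\sigma\le\sqrt2$.

In an eigenbasis of $\Sigma$, the score $S$ is a sum of independent terms $\lambda_i(g_i^2-1)+c_ig_i$, with total variance $1$ and $\max_i\lambda_i\le r^{-1/2}$. Its moment generating function therefore converges to that of $\mathcal N(0,1)$. The same holds for $S'$.

**Lemma 2.** *Let $\tilde P$ be a random finitely supported distribution. Suppose that:*

1. *the distribution functions of $S$ under $\tilde P_+$ and of $S'$ under $\tilde P_-$ converge in probability to $\Phi$;*
2. *after sets of mass $o_P(1)$ are removed, every pair in the support has $Z\le\sqrt{2\log N}+o(1)$.*

*Then $V_{\tilde P}(t)\le G_{m_N}(t)+o_P(1)$ for each $t$, and $L(\tilde P)\le\Psi(m_N)+o_P(1)$.*

*Proof.* Pass to a subsequence on which $m_N\to m\in[-\infty,\infty]$. If $m\le0$, then $G_m(t)=\min(t,1-t)$ and the first claim is immediate.

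Otherwise fix $0<m'<m$. By (3), every remaining edge eventually has $S+S'\le-2m'$. For any $s$, the removed sets together with $\{S\le s-m'\}$ and $\{S'\le-s-m'\}$ form a cover of the support. Its cost is at most $(1-t)\Phi(s-m')+t\Phi(-s-m')+o_P(1)$. The infimum of the main term over $s$ is $G_{m'}(t)$, and we let $m'\uparrow m$.

The second claim follows from Lemma 1 and bounded convergence. ∎

The converse uses a template learned from data. Its construction is in Appendix A.

**Lemma 3.** *Fix $t\in(0,1)$ and an integer $J\ge2$, and let $n\le N\le n^2$. There is a rule, depending only on $\epsilon,N,t,J$, that maps any pilot sample to a template at $t$ of deterministic height $o(N/\log N)$. If the pilot is Gaussian of size $\Theta(n)$ and (G) holds, then the misfit is $o_P(1)$ and the value is at least $G_{m_N}(t)-1/J-o_P(1)$.*

**Theorem 1 (Sample-level loss).** *Under (G), for any sequence of means and budgets,*
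$$L(\hat P_n)=\Psi(m_n)+o_P(1).$$

*Proof.* Given $X_u$, the variables $Z(X_u,X_v')$ are independent centered Gaussians. Their common variance $\xi_u^\top\Sigma\xi_u/\nu^2$ has mean $1$ and variance at most $2/r$. Since $n(1-\Phi(\sqrt{2\log n}))\to0$, with probability $1-o(1)$ we have
$$\max_vZ(X_u,X_v')\le(1+1/\log n)\sqrt{2\log n}.$$
Removing the $X_u$ that violate this bound shows that Lemma 2 applies with $N=n$.

For the converse, apply Lemma 3 with $N=n$ to an independent pilot sample. By (1),
$$V_{\hat P_n}(t)\ge\hat W-\frac1n\sum_u|\hat a_u-a(X_u)|-\frac1n\sum_v|\hat b_v-b(X'_v)|.$$
Given the pilot, the subtracted terms have expectation at most the misfit plus $2\sqrt{H\,\mathbb E\hat W/n}$, which is $o_P(1)$. Apply (2) and let $J\to\infty$. This gives $V_{\hat P_n}(t)\ge G_{m_n}(t)-o_P(1)$, and Lemma 1 completes the proof. ∎

The theorem applies even when $\mu=0$. In that case the labels carry no information and the population loss is $\log2$ at every budget. The sample-level bound still traces a smooth Gaussian curve, which comes entirely from fluctuations in the norms of the points.

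## 3 Certifying More Than the Sample-Level Bound

### 3.1 Certificate overview

Take a template chosen independently of the sample. The statistic $\hat W$ estimates its total weight. To check its degrees, we count weighted wedges:
$$U_+(f)=\frac1{n^2(n-1)}\sum_u\sum_{v\ne v'}\big(w_{uv}-f(X_u)\big)\big(w_{uv'}-f(X_u)\big).$$
This is an unbiased estimate of $\|a_P-f\|^2_{L^2(P_+)}$. Define $U_-$ in the same way with the classes exchanged.

Let $\mathcal D$ be the event that every $\hat a_u$ and every $\hat b_v$ is at most $12\sqrt n$. For $\delta\in(0,1)$, set
$$T(t)=\Big(\hat W-\frac{U_+(a)+U_-(b)}{2\delta}-3\delta\Big)\mathbf 1_{\mathcal D}.$$

### 3.2 Proof of validity and power

The proof of the next lemma is in Appendix B.

**Lemma 4.** *Let the template have height $H\le n^{3/2}/\log n$, and fix $\delta$.*

1. *For every $P$, we have $\Pr_P[T(t)>V_P(t)]\le C\delta^{-4}/\sqrt{\log n}$.*
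2. *If the misfit under $P$ tends to $0$, then $T(t)\ge\mathrm{value}-3\delta-o_P(1)$.*

**Theorem 2 (Certificates).**

(a) *There is a certificate $T_n$, depending only on the sample and $\epsilon$, such that for all Gaussians satisfying (G),*
$$T_n\ge\Psi(m_{n^{3/2}})-o_P(1).$$

(b) *Let $P^\circ$ be any distribution and let $N=\lfloor n^{3/2}/\log n\rfloor$. There is a certificate, depending on $P^\circ$, such that $T_n\ge\mathbb E\,L(\hat P^\circ_N)-o_P(1)$ when the data come from $P^\circ$.*

By Theorem 1, the quantity in (a) is the sample-level bound for $n^{3/2}$ samples, up to $o_P(1)$.

*Proof.* We first give templates at each $t$, and a target function $V^\circ$.

For (a), use half of the sample as the pilot in Lemma 3, with $N=n^{3/2}$. Compute $T(t)$ on the other half, and let $V^\circ=G_{m_N}$.

For (b), let $V^\circ=\mathbb E\,V_{\hat P_N^\circ}$. By max-flow min-cut, a size-$N$ sample has edge weights $f_{uv}\ge0$ with row sums at most $(1-t)/N$, column sums at most $t/N$, and total $V_{\hat P^\circ_N}(t)$. The measure
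$$E\mapsto\mathbb E\sum_{u,v}f_{uv}\mathbf 1_E(X_u,X_v')$$
is at most $N\,P_+^\circ\otimes P^\circ_-$, and its marginals are at most $(1-t)P^\circ_+$ and $tP^\circ_-$. Its density and the densities of its marginals form a template of height $N$, misfit $0$ and value $V^\circ(t)$.

In both cases, fix $J$ and put $\delta=1/J$. Let $\hat V_J$ be the piecewise linear function that equals $\max(T(j/J),0)$ at $j/J$ for $0<j<J$ and vanishes at $0$ and $1$. By Lemma 4(1) and concavity, $\hat V_J\le V_P$ with probability tending to $1$, uniformly in $P$. On that event, Lemma 1 gives $\Lambda(\hat V_J)\le L(P)$.

Under the target distribution, Lemma 4(2) gives $T(j/J)\ge V^\circ(j/J)-5/J$ for all $j$, with probability tending to $1$. Since $V^\circ$ is $1$-Lipschitz, $V^\circ(t)-\hat V_J(t)\le\min(6/J,t,1-t)$. Hence
$$\Lambda(\hat V_J)\ge\Lambda(V^\circ)-C(\log J)/J .$$
Finally, set $T_n=\max_{2\le J\le J_n}\Lambda(\hat V_J)$. Here $J_n\to\infty$ slowly enough that the height condition holds for all $J\le J_n$ and the total error probability still tends to $0$. ∎

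### 3.3 Complexity analysis

For fixed $J$, the certificate in (a) takes $O(n^2d)$ arithmetic operations, the same order as building the conflict graph by comparing all pairs. Each inner sum in $U_\pm$ is the square of a sum minus a sum of squares. The only linear programs involved have $J^2$ variables.

## 4 Limits on All Certificates

**Theorem 3 (Optimality).** *Let $P_\pm=\mathcal N(\pm\mu,I_d)$ with $d\ge\sqrt n$, and let $\mu$ and $\epsilon$ be arbitrary. There is a random finitely supported distribution $\tilde P$ such that:*

1. *the unconditional law of a size-$n$ sample from $\tilde P$ is within $o(1)$ in total variation of the law of a size-$n$ sample from $P$;*
2. $L(\tilde P)\le\Psi(m_{n^{3/2}})+o_P(1)$.

*Consequently, suppose that a statistic $T_n$ exceeds the optimal loss with probability at most $\alpha$ under every finitely supported distribution. Then, for every $\delta>0$,*
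$$\Pr{}_P\big[T_n>\Psi(m_{n^{3/2}})+\delta\big]\le\alpha+o(1).$$
*This holds even if $T_n$ is randomized and depends on $\mu$.*

### 4.1 Construction overview

Let $\omega$ be the uniform probability measure on the unit sphere of $\mathbb R^d$. The theorem reduces to the following statement, proved in Appendix C.

**Lemma 5.** *Let $d\ge\sqrt n$ and $\rho=1/\log n$. There are random probability measures $\pi_\pm=(1-\rho)\pi_\pm^H+\rho\,\pi^L_\pm$ on the sphere such that:*

1. *$\sqrt d\,\langle x,y\rangle\le\sqrt{3\log n}+o(1)$ for all $x\in\operatorname{supp}\pi^H_+$ and $y\in\operatorname{supp}\pi^H_-$;*
2. *the joint law of $n$ draws from $\pi_+$ and $n$ draws from $\pi_-$ is within $o(1)$ of $\omega^{\otimes2n}$ in total variation.*

We call the two components *heavy* and *light*. The heavy components contain no pair above the threshold in (1) of the lemma. A uniform sample does contain such pairs, so the light components are built to supply the missing ones. These pairs are disjoint, and the sample does not reveal that they all meet a set of small mass.

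*Proof of Theorem 3.* Let $P'_\pm$ be the law of $\pm\mu+\chi\theta$, where $\theta\sim\pi_\pm$ and $\chi^2\sim\chi^2_d$ are independent. By Lemma 5(2), a size-$n$ sample from $P'$ is within $o(1)$ of a Gaussian sample.

The empirical distribution function of $S$ on this sample therefore converges to $\Phi$. By the law of large numbers, applied conditionally on $P'$, it is also within $o_P(1)$ of the distribution function of $S$ under $P'_+$. The same holds for $S'$. So $P'$ satisfies condition 1 of Lemma 2.

Remove the light components and the points with $\chi^2>d(1+d^{-1/3})$. Their mass is $o(1)$. Since $\nu=\sqrt d$, all remaining pairs have $Z\le\sqrt{3\log n}+o(1)$. This is condition 2 with $N=n^{3/2}$.

Let $\tilde P$ be the empirical distribution of $n^3$ draws per class from $P'$. It inherits both conditions, so Lemma 2 gives claim 2. A size-$n$ sample from $\tilde P$ repeats an index with probability $O(1/n)$, which gives claim 1.

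For the consequence, note that $\Pr[T_n>L(\tilde P)]\le\alpha$ for samples from $\tilde P$, and combine the two claims. ∎

### 4.2 Comparing the bounds

Let $\Sigma=I_d$, $d\ge\sqrt n$ and $\|\mu\|^2=O(d)$. For fixed $\gamma>0$, take
$$\epsilon^2=\|\mu\|^2+\tfrac d2-\sqrt{\tfrac\gamma2\,d\log n}.$$
Then $m_N=(\sqrt{2\gamma\log n}-\sqrt{2\log N})\sqrt d/\sigma$, and Theorems 1–3 give these limits.

| | $\gamma<1$ | $1<\gamma<3/2$ | $\gamma>3/2$ |
|---|---|---|---|
| Population loss | $\log2$ | $\log2$ | $\log2$ |
| Best certificate | $\log2$ | $\log2$ | $0$ |
| Conflict graph bound | $\log2$ | $0$ | $0$ |

The population loss is already maximal at $\epsilon=\|\mu\|$. Thus the conflict graph bound is not optimal, but almost all of its shortfall in the budget is unavoidable for distribution-free methods.

The proofs control $V(t)$ for each $t$. Taking $t=1/2$ gives all three theorems for the $0$–$1$ loss, with $\Phi(-m_+)$ in place of $\Psi(m)$.

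## 5 Related Work

**Optimal robust losses.** Bhagoji, Cullina and Mittal (2019) and Pydi and Jog (2020) characterized the optimal $0$–$1$ loss by optimal transport. Bhagoji et al. (2021) treated cross-entropy. Frank and Niles-Weed (2024) extended the duality to general measures, and García Trillos and García Trillos (2025) extended it to several classes. Jog (2020) bounded the sample complexity of estimating robust risk for smoothed distributions. Kim and Kwon (2026) proved central limit theorems for regularized attack costs. These works do not determine the best distribution-free bound.

**Distribution-free inference.** One-sided inference on functionals was studied systematically by Donoho (1988). The closest work to ours is Müller, Luo and Barber (2025). Their Theorem 4 says that a level-$\alpha$ lower bound on the risk of a model class exceeds the size-$N$ empirical optimum with probability at most $\alpha+n^2/(2N)$. In the table above, that argument covers only $\gamma>2$. They give examples with thresholds $n$ and $n^2$, and observe that there is no general answer in between. We determine the threshold for the robust loss. We also use their resampling step to make $\tilde P$ finitely supported.

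**Collision statistics and random geometry.** Estimating $L^2$ distances by collisions follows Goldreich and Ron (2000) and Batu et al. (2013). The latter also hide information in a light component in their $N^{2/3}$ lower bound for closeness testing. The law $Q_{i,j}$ in Appendix C is a soft version of the Widom–Rowlinson model. Revealing spherical caps one at a time in a martingale follows Liu, Mohanty, Schramm and Yang (2022). We need an exponential moment of order about $n^2$, and we obtain it by harmonic analysis. The effect of a point's norm on its number of near neighbors is known as hubness (Radovanović et al., 2010).

## 6 Discussion

For isotropic Gaussians with $d\ge\sqrt n$, we have determined the best distribution-free lower bound on the robust cross-entropy loss at every budget. The results are asymptotic, and some error terms decay only logarithmically, so we make no claim about gains at the sizes of current benchmarks. Theorem 3 does not restrict methods that assume a Gaussian model. We leave open the optimal exponent for $d\ll\sqrt n$, for general covariances, and for other attack norms.

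## A Proof of Lemma 3

**Construction.** Split the pilot into two halves, each with $n_0=\Theta(n)$ points per class. From the first half, compute the class means $c_\pm$ and the average $\hat\nu^2$ of the quantities $\frac14\langle X_{2i}-X_{2i-1},X'_{2i}-X'_{2i-1}\rangle^2$. Put
$$D(x)=\|x-c_-\|^2,\qquad D'(x')=\|x'-c_+\|^2,\qquad K(x,x')=\langle x-c_+,x'-c_-\rangle,$$
so that
$$\|x-x'\|^2=D+D'-\|c_+-c_-\|^2-2K.\tag{4}$$
Let
$$z=\sqrt{2\log N}-(\log N)^{-1/4},\qquad p=1-\Phi(z),\qquad\Theta=4\epsilon^2+\|c_+-c_-\|^2+2z\hat\nu .$$

For $0<j<J$, let $\tau_j$ and $\tau'_j$ be the empirical $j/J$-quantiles of $D$ and $D'$ on the second half. Set $\tau_0=\tau_0'=-\infty$ and $\tau_J=\tau_J'=\infty$. These define bins $I_j=(\tau_{j-1},\tau_j]$ and $I'_l=(\tau'_{l-1},\tau'_l]$. Call $(j,l)$ *admissible* if $\tau_j+\tau_l'\le\Theta$.

Choose a nonnegative matrix $\gamma$ of maximum total that is supported on admissible pairs and has row sums at most $(1-t)/J$ and column sums at most $t/J$. When $D(x)\in I_j$ and $D'(x')\in I'_l$, set
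$$w=\frac{J^2\gamma_{jl}}p\mathbf 1[K\ge z\hat\nu],\qquad a=J\sum_{l'}\gamma_{jl'},\qquad b=J\sum_{j'}\gamma_{j'l}.$$
By (4), $w$ vanishes off edges, whatever the pilot is. The height is at most $J/p$. This is $o(N/\log N)$, because $p\ge c_0e^{-z^2/2}/z$.

**Value.** For a Gaussian pilot, write $c_+=\mu+e$ and $c_-=-\mu+e'$, where $e,e'$ are independent $\mathcal N(0,\Sigma/n_0)$ vectors. The terms averaged in $\hat\nu^2$ have mean $\nu^2$ and second moment at most $9\nu^4$. So $|\hat\nu/\nu-1|\le n^{-1/4}$ with probability $1-o(1)$, and we work on this event.

For fresh points,
$$D/\sigma=\kappa+S-2\langle e',\xi\rangle/\sigma,\qquad D'/\sigma=\kappa'+S'-2\langle e,\xi'\rangle/\sigma,$$
where $\sigma\kappa=\|2\mu-e'\|^2+\operatorname{tr}\Sigma$ and $\sigma\kappa'=\|2\mu+e\|^2+\operatorname{tr}\Sigma$. The inner products $\langle e',\xi\rangle$, $\langle e,\xi'\rangle$ and $\langle e,e'\rangle$ are all $O_P(\nu/\sqrt n)$. It follows that every bin has probability $1/J+o_P(1)$, and that
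$$\tau_j/\sigma=\kappa+\Phi^{-1}(j/J)+o_P(1),\qquad\tau'_l/\sigma=\kappa'+\Phi^{-1}(l/J)+o_P(1).$$
Since $\|2\mu-e'\|^2+\|2\mu+e\|^2-\|c_+-c_-\|^2=4\|\mu\|^2+2\langle e,e'\rangle$, we also have
$$\kappa+\kappa'-\Theta/\sigma=2m_N+o_P(1).$$

Pass to a subsequence on which $m_N\to m$. The value bound is trivial if $m=\infty$. Otherwise, with probability tending to $1$, every pair $j,l<J$ with $\Phi^{-1}(j/J)+\Phi^{-1}(l/J)<-2m$ is admissible.

Consider the measure with density $\min\{(1-t)\phi(s-m_+),t\phi(s+m_+)\}$, and push it forward by $s\mapsto(s-m_+,-s-m_+)$. The image has mass $G_m(t)$, and its marginals are at most $(1-t)\phi$ and $t\phi$. Its two coordinates sum to at most $-2m$.

Bin the image by the standard normal $J$-quantiles. Discard the first row and column, and move the mass in cell $(j,l)$ to cell $(j-1,l-1)$. The result is a feasible matrix of total at least $G_m(t)-1/J$. The value of the template is $\sum\gamma_{jl}+o_P(1)$, which proves the bound.

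**Misfit.** By symmetry it suffices to treat $a_P$. Let $X\sim P_+$ and $y=X-c_+$. Then $y\sim\mathcal N(0,(1+1/n_0)\Sigma)$, and $y$ is independent of $e'$. Put $s=\|\Sigma^{1/2}y\|/\nu$.

The Laurent–Massart inequality says that, for $\lambda_i\ge0$ and independent standard normals $g_i$,
$$\Pr\Big[\Big|\sum\lambda_i(g_i^2-1)\Big|>2\|\lambda\|_2\sqrt x+2\|\lambda\|_\infty x\Big]\le2e^{-x}.$$
Together with (G) and a Gaussian tail bound, it gives
$$|s-1|=o(1/\log n),\qquad|\langle y,e'\rangle|\le\nu n^{-1/4},$$
outside an event of probability $O(n^{-10})$. The exceptional event contributes $O(n^{-10}H^2)=o(1)$ to the expected squared misfit.

Write $X'=-\mu+\Sigma^{1/2}g$ and $\theta=\Sigma^{1/2}y/(s\nu)$. Outside the exceptional event, the condition $K(X,X')\ge z\hat\nu$ reads $\langle\theta,g\rangle\ge z_1$, where $z_1=z+o(1/z)$. Its probability over $g$ is therefore $(1+o(1))p$, uniformly.

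Conditioned on this inequality, $g$ can be realized as $g''+\zeta\theta$, where $g''$ is an independent standard Gaussian vector and $\zeta=O_P(z)$. Replacing $g''$ by $g$ changes $D'$ by
$$2\zeta\langle\Sigma^{1/2}\theta,\ \Sigma^{1/2}g''-2\mu-e\rangle+\zeta^2\theta^\top\Sigma\theta .$$
The terms are bounded as follows:

- $\langle\Sigma\theta,g''\rangle$ and $\theta^\top\Sigma\theta$ are $O_P(\|\Sigma\|_{\rm op})=O_P(\nu/\sqrt r)$.
- $\langle\Sigma^{1/2}\theta,\mu\rangle=\langle y,\Sigma\mu\rangle/(s\nu)=O_P(\sigma/\sqrt r)$.
- $|\langle\Sigma^{1/2}\theta,e\rangle|\le\|\Sigma^{1/2}e\|=O_P(\nu/\sqrt n)$.

So the change is $o_P(\sigma)$. The limit law of $D'/\sigma-\kappa'$ is continuous, so the conditional probability of each bin $I_l'$ still tends to $1/J$ in probability. Thus $a_P(X)-a(X)\to0$ in probability. This difference is bounded outside the exceptional event, so the misfit is $o_P(1)$. ∎

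## B Proof of Lemma 4

We first show that for every $P$, every function $f$ with values in $[0,2]$, and every $s\in(0,1]$,
$$\Pr[U_+(f)<-s,\ \mathcal D]\le\frac C{s^2\sqrt{\log n}}.\tag{5}$$

Condition on $X_1,\dots,X_n$, and give $\mathbb R^n$ the inner product $\frac1n\sum_ux_uy_u$. Regard $f$ as the vector $(f(X_u))_u$. Let $W_v=(w_{uv})_u$ if $\hat b_v\le12\sqrt n$, and $W_v=0$ otherwise. These vectors are i.i.d., and
$$0\le\langle W_1,W_2\rangle\le12\sqrt n\,H\le\vartheta^2n^2,\qquad\text{where }\vartheta^2=12/\log n .$$
On $\mathcal D$, the statistic $U_+(f)$ equals
$$U=\frac1{n(n-1)}\sum_{v\ne v'}\langle W_v-f,W_{v'}-f\rangle .$$

Let $\Delta=\|\mathbb EW_1-f\|$, and let $\Gamma$ be the covariance operator of $W_1$. Since $0\preceq\Gamma\preceq\mathbb E[W_1\otimes W_1]$,
$$\|\Gamma\|_{\rm HS}^2\le\mathbb E\langle W_1,W_2\rangle^2\le\vartheta^2n^2\|\mathbb EW_1\|^2\le\vartheta^2n^2(\Delta+2)^2 .$$
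We have $\mathbb EU=\Delta^2$. The Hoeffding decomposition gives
$$\operatorname{Var}U\le\frac{4\|\Gamma\|_{\rm op}\Delta^2}n+\frac{2\|\Gamma\|_{\rm HS}^2}{n(n-1)}\le4\vartheta(\Delta+2)\Delta^2+4\vartheta^2(\Delta+2)^2 .$$
Dividing by $(\Delta^2+s)^2$ and applying Chebyshev's inequality proves (5). The same bound holds for $U_-$.

**Part 1.** Fix a cover $(A,B)$ of cost at most $V_P(t)+\delta/2$. Its empirical cost is at most $V_P(t)+\delta$, except with probability $C/(n\delta^2)$. We have the identity
$$U_+(a+\delta\mathbf 1_A)=U_+(a)-\frac{2\delta}n\sum_{X_u\in A}(\hat a_u-a(X_u))+\delta^2\hat P_{n,+}(A).$$
Apply (5) with $f=a+\delta\mathbf 1_A$ and $s=\delta^2$. On $\mathcal D$, except with the stated probability,
$$\frac1n\sum_{X_u\in A}\hat a_u\le(1-t)\hat P_{n,+}(A)+\frac{U_+(a)}{2\delta}+\delta .$$
Adding the corresponding bound for $B$ and using (1) gives $T(t)\le V_P(t)$. Off $\mathcal D$, we have $T(t)=0$.

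**Part 2.** By Chebyshev's inequality, the probability that some $a_P(X_u)$ exceeds $2\sqrt n$ is at most the squared misfit. If $a_P(X_u)\le2\sqrt n$, the Chernoff bound gives
$$\Pr[\hat a_u>12\sqrt n\mid X_u]\le2^{-12n^{3/2}/H}\le n^{-8}.$$
The same holds for the $\hat b_v$, so $\Pr[\mathcal D]\to1$.

By (5), the negative part of $U_+(a)$ tends to $0$ in probability. It is at most $2\hat W$, which is uniformly integrable by (2), so it tends to $0$ in mean. Since $\mathbb EU_+(a)=\|a_P-a\|^2\to0$, we get $\mathbb E|U_+(a)|\to0$. The same holds for $U_-(b)$, and (2) finishes the proof. ∎

## C Proof of Lemma 5

Throughout, "close" means within $o(1)$ in total variation, uniformly in the indices involved. Put
$$\ell=\log n,\qquad z^2=3\ell+20\log\ell,\qquad k(x,y)=\min\big\{1,\ e^{z(\sqrt d|\langle x,y\rangle|-z)}\big\}.$$
The mean $p=\int k(x,y)\,d\omega(y)$ does not depend on $x$. Under $\omega$, the variable $\sqrt d\langle x,y\rangle$ has variance $1$ and moment generating function at most $e^{\lambda^2/2}$. Therefore
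$$n^{-4}\le e^{-z^2}\le p\le\bar p:=2e^{-z^2/2}=2n^{-3/2}\ell^{-10}.$$

### C.1 The heavy components

Let $M=\lceil n^2\ell\rceil$. Let $Q_{i,j}$ be the law of $(x_1,\dots,x_i,y_1,\dots,y_j)$ whose density with respect to $\omega^{\otimes(i+j)}$ is proportional to $\prod_{u,v}(1-k(x_u,y_v))$.

**Lemma 6.** *For $i\le M$ and $j\le n$, the $y$-marginal of $Q_{i,j}$ is close to $\omega^{\otimes j}$.*

*Proof.* Take $y_1,y_2,\dots$ independent and uniform, and set
$$Y_j=(1-p)^{-j}\int\prod_{v\le j}(1-k(x,y_v))\,d\omega(x).$$
The marginal has density $Y_j^i/\mathbb EY_j^i$, and $\mathbb EY_j^i\ge1$ by Jensen's inequality. It suffices to show $\mathbb EY_j^{2M}\le1+o(1)$. This gives $\mathbb EY_j^{2i}\le1+o(1)$, so the $\chi^2$-divergence tends to $0$.

Condition on $y_1,\dots,y_{j-1}$, and put
$$f(x)=1-\prod_{v<j}(1-k(x,y_v)),\qquad g(y)=\int f(x)k(x,y)\,d\omega(x),\qquad\eta=n\bar p^2 .$$
Then $\bar f:=\int f\,d\omega\le n\bar p$, $0\le g\le\bar p$, and $\mathbb Eg=p\bar f\le\eta$. Moreover,
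$$\frac{Y_j}{Y_{j-1}}=1+\frac{g(y_j)-\mathbb Eg}{(1-\bar f)(1-p)} .$$
It is therefore enough to prove
$$\mathbb E\,e^{\lambda(g-\mathbb Eg)}\le1+o(1/n)\qquad\text{for }0\le\lambda\le3M.\tag{6}$$

*Variance.* Write $h_s$ for the projection of a function $h$ on the spherical harmonics of degree $s$. The dimension $N_s$ of this space increases with $s$, and $N_s\ge c_0d^s$ for $s\le8$. The kernel $k$ is even, so the Funk–Hecke formula gives
$$\operatorname{Var}g=\sum_{s\ge2\text{ even}}\|k_s\|_2^2\,\|f_s\|_2^2/N_s ,$$
where $k$ is viewed as a function of one argument.

Harmonics of degree $s$ satisfy $\|h_s\|_q\le(q-1)^{s/2}\|h_s\|_2$ for $q\ge2$ (Beckner, 1992). Suppose that $0\le h\le1$ and $\int h\,d\omega\le\bar h$, with $\bar h\ge n^{-2}$. Hölder's inequality with $q=\ell$ gives
$$\|h_s\|_2^2=\langle h,h_s\rangle\le\bar h^{1-1/\ell}\ell^{s/2}\|h_s\|_2,\qquad\text{so}\qquad\|h_s\|_2\le e^2\bar h\,\ell^{s/2}.$$
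Thus each term with $s=2,4,6$ is at most $C\eta^2\ell^{2s}/d^s$. The remaining terms total at most $\|k\|_2^2\|f\|_2^2/N_8\le C\eta/d^8$. Since $d^6\ge n^3\ge1/\eta$,
$$\operatorname{Var}g\le C\eta^2\ell^4/d^2.\tag{7}$$

*Tail.* For a unit tangent vector $e$ at $y$, we have $|\partial_ek(x,y)|\le z\sqrt d\,|\langle x,e\rangle|\,k(x,y)$ almost everywhere. Split the integral defining $\partial_eg$ according to whether $\sqrt d|\langle x,e\rangle|\le5\sqrt\ell$, and use Cauchy–Schwarz on the rest. This gives
$$|\partial_eg|\le z(5\sqrt\ell\,g+2n^{-6})\le C\ell\,(g+\eta).$$
So $\log(g+\eta)$ is $C\ell$-Lipschitz, and its median is at most $\log3\eta$. Lévy's inequality says that an $L$-Lipschitz function on the sphere exceeds its median by $s$ on a set of measure at most $2e^{-c_0ds^2/L^2}$. Hence
$$\omega(g\ge8\eta)\le2e^{-c_0d/\ell^2}.\tag{8}$$

On $\{g<8\eta\}$, we have $\lambda(g-\mathbb Eg)\le24M\eta\le1$, so we may use $e^x\le1+x+x^2$. Elsewhere we use $g\le\bar p$. By (7) and (8),
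$$\mathbb E\,e^{\lambda(g-\mathbb Eg)}\le1+CM^2\eta^2\ell^4/d^2+2e^{3M\bar p-c_0d/\ell^2}.$$
Here $M\eta=O(\ell^{-19})$, $M\bar p=O(\sqrt n\,\ell^{-9})$ and $d\ge\sqrt n$. This proves (6). ∎

Draw $x_1,\dots,x_M$ from the $x$-marginal of $Q_{M,n}$. Let $\pi_+^H$ be uniform on these points, and let $\pi^H_-$ have density proportional to $\prod_u(1-k(x_u,\cdot))$. All pairs in the two supports have $\sqrt d|\langle x,y\rangle|\le z=\sqrt{3\ell}+o(1)$. This is claim 1 of Lemma 5.

**Lemma 7.** *For $i,j\le n$, the law of $i$ draws from $\pi^H_+$ and $j$ draws from $\pi^H_-$ is close to $Q_{i,j}$.*

*Proof.* The $i$ draws use distinct indices with probability $1-O(n^2/M)$. So the law is close to a marginal of $Q_{M,n}$.

Under both $Q_{M,n}$ and $Q_{i,n}$, the $x$'s are i.i.d. given the $y$'s, with the same conditional law. By Lemma 6, the two $y$-marginals are close. Hence $Q_{M,n}$, restricted to $i$ of the $x$'s, is close to $Q_{i,n}$. Exchanging the roles of $x$ and $y$ shows that $Q_{i,n}$, restricted to $j$ of the $y$'s, is close to $Q_{i,j}$. ∎

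### C.2 The light components

Let $c=(1-\rho)^2/\rho^2\le\ell^2$. Define a law $R_{i,j}$ on $i+j$ points as follows. Choose a *planted* matching $\mathfrak m$ between the $x$-indices and the $y$-indices, with probability proportional to $(cp)^{|\mathfrak m|}$. Give the matched pairs independent laws with density $k/p$, and let the other points be independent and uniform.

Equivalently, $\mathfrak m$ consists of a Poisson$(ijcp)$ number of independent uniform index pairs, conditioned to be disjoint. The conditioning event has probability at least $1-n^3c^2p^2=1-o(1)$.

**Lemma 8.** *There are random measures $\pi_\pm^L$ such that, for all $i,j\le n$, the law of $i$ draws from $\pi^L_+$ and $j$ draws from $\pi^L_-$ is close to $R_{i,j}$.*

*Proof.* Let $h=\lceil\sqrt n/\ell^2\rceil$. We build a *block* of $h$ unit vectors from each class by prescribing its Gram matrix. The diagonal entries are $1$, and the entries above the diagonal are independent. Within a class, they have the law of $\langle x,y\rangle$ under $\omega\otimes\omega$. Across classes, they have its law under $(k/p)\,\omega\otimes\omega$.

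Both laws are symmetric, and both give mass at most $2n^{-46}$ to absolute values above $10\sqrt{\ell/d}$. A symmetric $2h\times2h$ matrix with independent centered entries bounded by $\beta$ has norm at most $C\beta\sqrt h$ with probability at least $1-4e^{-h}$ (Vershynin, 2018, Corollary 4.4.8). After truncating the entries, this shows that the off-diagonal part has norm $O(\sqrt{h\ell/d})=o(1)$, except with probability $n^{-40}$.

In that case the matrix is positive definite. Since $2h\le d$, it is the Gram matrix of unit vectors in $\mathbb R^d$. In the exceptional case, take arbitrary unit vectors. Finally, apply a Haar-random orthogonal map to the block.

An orthogonally invariant law of two unit vectors is determined by the law of their inner product. So, up to $n^{-40}$ in total variation, two distinct members of a block have law $\omega\otimes\omega$ if they are in the same class, and law $(k/p)\,\omega\otimes\omega$ otherwise.

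Take $B=\lceil1/(cp)\rceil$ independent blocks, and let $\pi_\pm^L$ be uniform on their members from each class. Three draws fall in one block with probability $O(n^3/B^2)=o(1)$. A member is drawn twice with probability $O(n^2/(Bh))=o(1)$. Outside these events, the cross-class pairs that share a block form a matching, and given this matching the points are close to their law under $R_{i,j}$.

By symmetry the matching is uniform given its size, so it remains to compare sizes. Consider indicators that are each independent of all those outside a given neighborhood. By Arratia et al. (1989, Theorem 1), their sum is within $2\sum_\alpha\sum_{\beta}(\mathbb EI_\alpha\mathbb EI_\beta+\mathbf 1_{\beta\ne\alpha}\mathbb EI_\alpha I_\beta)$ of a Poisson variable with the same mean, where $\beta$ ranges over the neighborhood of $\alpha$. Here the neighborhood of a pair consists of the pairs that share an index with it, and the bound is $O(n^3/B^2)$. Since $|ij/B-ijcp|\le n^2c^2p^2\to0$, the size is close to Poisson$(ijcp)$. ∎

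### C.3 Combining the components

Take the heavy and light components to be independent. By Lemmas 7 and 8, the sample from $\pi_\pm$ is close to the following law $\Pi$. Each point is independently light with probability $\rho$ and heavy otherwise. Given these *types*, the heavy points have law $Q_{i,j}$ and the light points independently have law $R_{i',j'}$, for the appropriate counts. We must show that the points under $\Pi$ are close to uniform.

**Marks.** Extend $\Pi$ by marking some cross-class pairs. Heavy–heavy pairs are never marked, and planted pairs are always marked. Every other pair is marked independently with probability $k(x_u,y_v)$. Call marks of this last kind *incidental*.

Let $\Omega$ be the law under which all points are independent and uniform, and every cross-class pair is marked independently with probability $k(x_u,y_v)$. Let $\mathcal E$ be the event that the marks form a matching. Two pairs with a common point are both marked with probability $p^2$, so $\Omega(\mathcal E^c)\le n^3p^2\to0$.

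Given the types, the density of the points and marks under $\Pi$, relative to $\Omega$, is proportional to
$$\mathbf 1[\text{no heavy–heavy mark}]\sum_{\mathfrak m}c^{|\mathfrak m|},$$
where the sum is over matchings contained in the light–light marks. On $\mathcal E$, this equals
$$\mathbf 1[\text{no heavy–heavy mark}]\;(1+c)^{\#\{\text{light–light marks}\}}.\tag{9}$$

**The marks form a matching under $\Pi$.** Fix the types and the planted matching, and consider wedges of marks centered at some $x_u$. This point is independent of the family of all $y$'s with which it can form an incidental mark. The light $y$'s are independent and uniform. By Lemma 6, the heavy $y$'s have joint density at most $2$ on an event of probability $1-o(1)$.

The expected number of wedges with two incidental marks, restricted to that event, is at most $n^3p^2$. The expected number with one planted mark is at most $\mathbb E|\mathfrak m|\,np\le2cn^3p^2$. Wedges centered at some $y_v$ are handled symmetrically. Therefore
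$$\Pi(\mathcal E\mid\text{types})=1-o(1),\quad\text{uniformly in the types.}\tag{10}$$

**A comparison law.** Define $\Pi'$ by drawing points and marks from $\Omega(\cdot\mid\mathcal E)$ and then assigning types independently, as follows.

- An unmarked point is light with probability $\rho$.
- The two ends of a mark are (heavy, light) or (light, heavy), each with probability $\rho(1-\rho)$.
- Otherwise both ends are light. This has probability $\rho^2+(1-\rho)^2=\rho^2(1+c)$.

The points under $\Pi'$ are close to uniform. Given the types, the density of $\Pi'$ relative to $\Omega$ is proportional to $\mathbf 1_{\mathcal E}$ times (9). Thus
$$\Pi'(\cdot\mid\text{types})=\Pi(\cdot\mid\text{types},\mathcal E).$$
By (10), it remains only to compare the laws of the types.

Under $\Pi'$, the number $s$ of marks is at most $\ell n^2\bar p=2\sqrt n\,\ell^{-9}$ with probability $1-o(1)$. Given the marks and their types, the numbers of light points in the two classes are independent $\operatorname{Bin}(n-s,\rho)$ variables, each shifted by at most $s$. A $\operatorname{Bin}(n,\rho)$ variable is a mixture of such shifts.

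A unit shift changes this binomial law by $O((n\rho)^{-1/2})$ in total variation. So the two counts are within $O(s/\sqrt{n\rho})=o(1)$ of independent $\operatorname{Bin}(n,\rho)$ variables, which is their law under $\Pi$. Under both laws the types are invariant under permutations within each class, so the full type vectors are close.

Hence $\Pi$ is close to $\Pi'$, and its points are close to $\omega^{\otimes2n}$. This proves claim 2 of Lemma 5. ∎
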